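# How Many Dimensions Does Energy Clustering Need to Separate Clusters with Equal Centers?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Székely and Rizzo extended Ward's method by replacing squared Euclidean distance with a power $\alpha<2$, so that different clusters with the same center are at a positive distance. We ask for the least dimension in which two such clusters can be returned on at least one data set. As $\alpha$ increases to 2, this dimension is of exact order $\log\frac1{2-\alpha}$ for the hierarchical algorithm. For partitions that globally minimize the same criterion, it is asymptotic to $\frac{4}{\pi\log 2}\cdot\frac1{2-\alpha}$. The lower bounds hold for all sample sizes, cluster sizes and numbers of clusters. Thus each dimension has an interval of exponents below 2 for which neither method can consistently recover two populations with a common mean, although the energy distance distinguishes them.

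**Keywords:** Cluster analysis; Energy distance; Ward's method; Concentric clusters.

## 1. Introduction

This paper concerns the output of energy clustering when cluster centers coincide. The method of Ward (1963) compares clusters through their centers alone. Székely and Rizzo (2005) embedded it in a family of methods $\mathcal E^{(\alpha)}$, $0<\alpha\le2$, and proved that for $\alpha<2$ the cluster distance vanishes only for identical distributions. Their principal argument for $\alpha<2$ is the resulting ability to separate clusters with equal or nearly equal centers.

A positive distance is not enough for this purpose. Two clusters are returned only if the distance between them is at least as large as the distances that were bridged in forming them. It is therefore natural to ask, for a given exponent and dimension, whether there is *any* data set on which two different clusters with the same center are returned.

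Earlier simulations, with $\alpha=1$, suggest that dimension matters. For two nearly concentric normal classes, Székely and Rizzo (2005, Table 8) report a corrected Rand index of 0.085 in dimension 5 and 0.98 in dimension 50. Li and Rizzo (2017) observed a similar effect for concentric cubes with the $k$-groups method, which seeks a global minimum of the same criterion; see also França, Rizzo, and Vogelstein (2021).

The closest theoretical results that we know address other questions. Vankadara, Bordt, von Luxburg, and Ghoshdastidar (2021) construct particular well separated mixtures on which Gaussian kernel $k$-means fails. Cohen-Steiner and de Vitis (2019) give a spectral method for high dimensional mixtures with a common mean. Großwendt, Röglin, and Schmidt (2019) compare the cost of Ward's partitions with the optimal cost. None of these results excludes equal centers on all data sets for an exponent below 2.

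We prove such an exclusion, and show that it is sharp as $\alpha$ tends to 2. With $\varepsilon=2-\alpha$, the results are as follows.

- If $\varepsilon$ is exponentially small in the dimension $d$, every distance compared by the hierarchical algorithm is close, in ratio, to the distance computed from the centers alone (2.3).
- An optimal partition can have different clusters with equal centers only if $d\varepsilon\ge 4/(\pi\log2)-O(\sqrt\varepsilon)$ (2.4).
- The constant $4/(\pi\log 2)\approx1.837$ is attained asymptotically by a sphere together with its center (3.2).
- On suitable data, the hierarchical algorithm returns equal centers already in dimension $O(\log(1/\varepsilon))$ (3.3).

These restrictions concern exponents near 2. For $\alpha=1$, the least dimension for the hierarchical algorithm is two (3.1). The two main estimates are proved in the Appendix.

We use the following notation. A data set is a finite list of points in $\mathbb R^d$, with repetitions allowed. A cluster $A$ has size $|A|$ and center $\overline A$, and is identified with the uniform distribution on its points. A prime denotes an independent copy of a random variable. Throughout, $0<\alpha<2$ and
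$$\varepsilon=2-\alpha,\qquad \beta=\alpha/2,\qquad \gamma=1-\beta=\varepsilon/2 .$$
Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

## 2. Center Distance and $e$-distance

### 2.1 Definitions and Main Result

For disjoint clusters $A,B$ and independent $X\sim A$, $Y\sim B$, put
$$\mathcal E(A,B)=2E\|X-Y\|^\alpha-E\|X-X'\|^\alpha-E\|Y-Y'\|^\alpha,\qquad
e(A,B)=\frac{|A||B|}{|A|+|B|}\,\mathcal E(A,B).$$
The hierarchical algorithm starts from singletons and repeatedly merges a pair with the least $e$-distance, breaking ties arbitrarily. That distance is the *height* of the new cluster. Singletons have height zero.

Székely and Rizzo (2005, eq. (12)) showed that disjoint clusters satisfy the Lance–Williams recurrence
$$e(P\cup Q,C)=\frac{(|P|+|C|)\,e(P,C)+(|Q|+|C|)\,e(Q,C)-|C|\,e(P,Q)}{|P|+|Q|+|C|}.$$
Consequently,
$$e(P,Q)\le t\le\min\{e(P,C),e(Q,C)\}\quad\text{implies}\quad e(P\cup Q,C)\ge t. \tag{1}$$
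In particular, heights do not decrease as the algorithm proceeds.

If $W(C)=|C|^{-1}\sum_{x,y\in C}\|x-y\|^\alpha$, then $e(A,B)=W(A\cup B)-W(A)-W(B)$. A partition is *optimal* if it minimizes $\sum_iW(C_i)$ among partitions with the same number of clusters. This is the $k$-groups criterion.

Let $e(A,B)>0$, so that $A$ and $B$ differ as distributions. We call $A,B$ a *hierarchical pair* if they are present at the same stage of the algorithm, and an *optimal pair* if they are clusters of the same optimal partition. Let $d_H(\alpha)$ be the least dimension in which some data set has a hierarchical pair with $\overline A=\overline B$. Define $d_O(\alpha)$ in the same way for optimal pairs.

**Theorem 1.** *There are absolute constants $a_1,a_2>0$ such that, for all sufficiently small $\varepsilon=2-\alpha>0$,*
$$a_1\log\frac1\varepsilon\le d_H(\alpha)\le a_2\log\frac1\varepsilon,
\qquad
d_O(\alpha)=\frac{4}{\pi\log2}\cdot\frac1\varepsilon+O(\varepsilon^{-1/2}).$$

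The proof is completed in Section 3.3. The lower bounds also cover nearly equal centers, which we measure by the ratio
$$\tau(A,B)=\left(\frac{2\|\overline A-\overline B\|^\alpha}{\mathcal E(A,B)}\right)^{1/2}.$$
The numerator is the value that $\mathcal E$ takes when each cluster is collapsed to its center. For Ward's method $\tau$ is always 1, and equal centers correspond to $\tau=0$.

### 2.2 Decomposition of the Energy Kernel

Let $k(x,y)=\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha$. For signed measures write $k[\sigma,\nu]=\iint k\,d\sigma\,d\nu$ and $k[\sigma]=k[\sigma,\sigma]$, and likewise for other kernels.

Put $r=\|x\|$, $s=\|y\|$ and $\rho=x\cdot y/(rs)$. Then $k=k_0+k_1+k_2$, where
$$k_0=r^\alpha+s^\alpha-(r^2+s^2)^\beta,\qquad k_1=\alpha\,(x\cdot y)(r^2+s^2)^{-\gamma},$$
and $k_2$ is the remainder. When $rs=0$, we set $\rho$ and all three kernels equal to zero. Related expansions describe the energy test in high dimension (Chakraborty and Zhang 2021; Zhu and Shao 2021). Here we need bounds that hold without distributional assumptions.

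**Lemma 1.** *The kernels $k_0,k_1,k_2$ are positive semidefinite, and*
$$0\le k_0\le(\varepsilon\log2)(rs)^\beta,\qquad 0\le k_2\le\varepsilon(rs)^\beta\rho^2 .$$

*Proof.* For a constant $c_\beta>0$ we have $a^\beta=c_\beta\int_0^\infty(1-\exp(-ta))\,t^{-1-\beta}dt$. Hence
$$k_0=c_\beta\int_0^\infty(1-\exp(-tr^2))(1-\exp(-ts^2))\,t^{-1-\beta}\,dt$$
is nonnegative and positive semidefinite. The Cauchy–Schwarz inequality gives $k_0\le(2-2^\beta)(rs)^\beta$, and $2-2^\beta\le\varepsilon\log2$.

For $|u|\le1$ write $(1-u)^\beta=1-\sum_{j\ge1}b_ju^j$, where $b_j>0$, $b_1=\beta$ and $\sum_{j\ge2}b_j=\gamma$. Take $u=2x\cdot y/(r^2+s^2)$. Then $k_1$ is the first term of
$$\sum_{j\ge1}b_j(2x\cdot y)^j(r^2+s^2)^{\beta-j},$$
and $k_2$ is the sum of the others. Each term is positive semidefinite, because $(r^2+s^2)^{\beta-j}$ is a positive mixture of the kernels $\exp(-tr^2)\exp(-ts^2)$. The inequality $(1-u)^\beta\le1-\beta u$ gives $k_2\ge0$. Finally,
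$$k_2\le\gamma u^2(r^2+s^2)^\beta\le\gamma\rho^2(2rs)^\beta\le\varepsilon\rho^2(rs)^\beta .\qquad\square$$

Since $k$ is positive semidefinite, $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a Hilbert space. This is the embedding of Schoenberg (1938); see also Sejdinovic, Sriperumbudur, Gretton, and Fukumizu (2013). If $\Phi(A)$ denotes the average of $\Phi$ over $A$, then
$$\mathcal E(A,B)=k[A-B]=\|\Phi(A)-\Phi(B)\|^2,\qquad \|\Phi(x)-\Phi(y)\|=\sqrt2\,\|x-y\|^\beta. \tag{2}$$
If $S\subset A$ contains a proportion $t\in(0,1)$ of $A$, the signed measure $(1_S-t)A$ is $t(1-t)$ times the difference of the distributions $S$ and $A\setminus S$. Therefore
$$k[(1_S-t)A]=t(1-t)\,\frac{e(S,A\setminus S)}{|A|}. \tag{3}$$

### 2.3 Hierarchical Pairs

For exponents near 2, a cluster built by the algorithm is close to its own center, on the scale set by its height.

**Proposition 1.** *There is an absolute constant $K\ge25$ such that, if $K^d\varepsilon<1$, every cluster $C$ of height $h$ in the hierarchy of a data set in $\mathbb R^d$ satisfies*
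$$\|\Phi(C)-\Phi(\overline C)\|^2\le\frac{K^d\varepsilon}{16}\cdot\frac h{|C|}.$$

The proof is in the Appendix. The difficulty is that $W(C)$ is the sum of all heights inside $C$, and there is no bound on their number. We therefore control a moment of order $3/2$ in place of the variance.

**Theorem 2.** *If $K^d\varepsilon<1$, every hierarchical pair in $\mathbb R^d$ satisfies $|\tau(A,B)-1|\le(K^d\varepsilon)^{1/2}$. In particular, $\overline A\ne\overline B$.*

*Proof.* Heights do not decrease, so $A$ and $B$ have heights at most $e(A,B)$. By (2), the triangle inequality and Proposition 1,
$$\Big|\sqrt{\mathcal E(A,B)}-\sqrt2\,\|\overline A-\overline B\|^\beta\Big|
\le\frac{\sqrt{K^d\varepsilon\,e(A,B)}}4\left(|A|^{-1/2}+|B|^{-1/2}\right)
\le\sqrt{K^d\varepsilon\,\mathcal E(A,B)}.\qquad\square$$

### 2.4 Optimal Pairs

The hierarchy gives direct control of one split of each cluster, namely its last merge. Optimality controls every split, and this leads to a much stronger restriction. Put
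$$\theta=\frac{\pi\log2}{4}\,d\varepsilon .$$

**Proposition 2.** *Let $\varepsilon\le1/25$ and $\lambda>0$. Suppose that a cluster $A$ in $\mathbb R^d$ satisfies $e(S,A\setminus S)\le\lambda|A|$ for every nonempty proper subset $S$. Then $A$ has a translate $A_0$ such that*

*(i) $\|\overline{A_0}\|^\alpha=O(\varepsilon^2d)\,\lambda$,*

*(ii) $k_0[A_0]\le(\theta+O(\varepsilon^2d))\,\lambda$,*

*(iii) $k_1[A_0]+k_2[A_0]=O(\varepsilon\sqrt d)\,\lambda$.*

This is also proved in the Appendix.

**Theorem 3.** *There is an absolute constant $K'$ such that, if $\varepsilon\le1/25$, every optimal pair in $\mathbb R^d$ satisfies*
$$\tau(A,B)\ge1-\big(\theta+K'\sqrt\varepsilon\big)^{1/2}.$$

*Proof.* We may assume $\theta\le1$, so that $d\varepsilon\le2$. Split $A$ into nonempty parts $S$ and $T$. Moving $S$ to $B$ changes the criterion by $e(S,B)-e(S,T)$, which must be nonnegative. The same holds for $T$. By (1), $e(S,T)\le e(A,B)$.

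Thus Proposition 2 applies to $A$ with $\lambda_A=e(A,B)/|A|$, and likewise to $B$ with $\lambda_B=e(A,B)/|B|$. Write $\mathcal E=\mathcal E(A,B)$, and note that $\lambda_A+\lambda_B=\mathcal E$. Since $k_0$ is pointwise nonnegative and $k_1+k_2$ is positive semidefinite,
$$k[A_0-B_0]\le k_0[A_0]+k_0[B_0]+2(k_1+k_2)[A_0]+2(k_1+k_2)[B_0]\le(\theta+O(\sqrt\varepsilon))\,\mathcal E .$$

Up to a common translation, $(A,B)$ is $(A_0,B_0+v)$, where $v=\overline B-\overline A+\overline{A_0}-\overline{B_0}$. By (i),
$$\|v\|^\beta\le\|\overline A-\overline B\|^\beta+O(\sqrt{\varepsilon\mathcal E}).$$
By (2), translating a cluster by $v$ moves its image under $\Phi$ by at most $\sqrt2\|v\|^\beta$. Hence $\sqrt{\mathcal E}\le k[A_0-B_0]^{1/2}+\sqrt2\|v\|^\beta$. Dividing by $\sqrt{\mathcal E}$, we obtain
$$1\le(\theta+O(\sqrt\varepsilon))^{1/2}+\tau(A,B)+O(\sqrt\varepsilon).$$
As $\theta\le1$, the last term can be absorbed under the square root. $\square$

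### 2.5 Statistical Consistency

The consistency proved by Székely and Rizzo (2005) concerns the distance between two labeled samples. It does not imply that the labels can be recovered.

**Corollary 1.** *Fix $d$ and $\alpha$ with $K^d\varepsilon<1$. Let $A_n,B_n$ be the first $n$ terms of independent iid sequences from distributions $F\ne G$ on $\mathbb R^d$, with equal means and finite moments of order $\alpha$. Almost surely, there is no subsequence along which the pooled sample has a hierarchical pair that differs from $(A_n,B_n)$ in only $o(n)$ points. The same holds for optimal pairs if the condition $K^d\varepsilon<1$ is replaced by $\varepsilon\le1/25$ and $\theta+K'\sqrt\varepsilon<1$.*

*Proof.* Here $\alpha>1$. By the strong law and Hölder's inequality, the sum of $\|x\|+\|\Phi(x)\|$ over any $o(n)$ sample points is $o(n)$. Along such a subsequence, both centers would therefore tend to the common mean, while $\mathcal E$ would tend to $\mathcal E(F,G)$. This limit is positive by Theorem 2 of Székely and Rizzo (2005). Hence $\tau\to0$, which contradicts Theorem 2 or Theorem 3 above. $\square$

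## 3. Examples

In each example, $A$ is a subset of the unit sphere with center 0, and $B$ consists of copies of the origin. The algorithm first merges these copies, at height zero. On the unit sphere, Lemma 1 gives
$$k=(2-2^\beta)+\kappa\rho+k_2,\qquad \kappa=\beta2^\beta\le2,\qquad 0\le k_2\le\varepsilon\rho^2. \tag{4}$$
In particular $\mathcal E(A,B)=k[A]\ge2-2^\beta>0$. We verify optimality by the following criterion.

**Lemma 2.** *Let $\lambda,\eta\ge0$ and $\lambda+2\eta<k[A]$. Suppose that for every $S\subset A$, of proportion $t$, the measure $\sigma=(1_S-t)A$ satisfies*
$$k[\sigma]\le\lambda t(1-t),\qquad |k[\sigma,A]|\le\eta t(1-t).$$
*If $|B|$ is large enough, then $\{A,B\}$ is the unique optimal partition into two clusters.*

*Proof.* Let $p,q$ be the proportions of $A,B$ in $C=A\cup B$. Take $|B|$ so large that $\lambda+2\eta<qk[A]$. Consider a cluster $T$ made of $S$ and a proportion $u$ of $B$, and put $z=pt+qu$. Since $k(0,\cdot)=0$,
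$$k[(1_T-z)C]=p^2k[\sigma+q(t-u)A]\le p^2\big\{(\lambda+2\eta)t(1-t)+q^2(t-u)^2k[A]\big\}.$$
Also $z(1-z)=pt(1-t)+qu(1-u)+pq(t-u)^2$. By (3),
$$e(T,C\setminus T)\le|C|\,pq\,k[A]=e(A,B),$$
with equality only if $t,u\in\{0,1\}$. An optimal partition into two clusters is one that maximizes their $e$-distance. $\square$

### 3.1 The Simplex

Let $A$ be the vertex set of a regular simplex, and suppose that $b=2-(2+2/d)^\beta>0$. On $A$ we have $k(x,y)=b+(2-b)1_{x=y}$. Lemma 2 applies with $\eta=0$ and $\lambda=(2-b)/(d+1)$, because $k[A]=b+\lambda$.

Disjoint subsets of $A$ are at $e$-distance $2-b$, whereas $e(S,B)\to2-b+b|S|$ as $|B|\to\infty$. So for large $|B|$ the hierarchical algorithm also returns $\{A,B\}$. Thus $d_H(\alpha)$ and $d_O(\alpha)$ are finite for every $\alpha<2$. Both equal 1 for $\alpha<1$, and both are at most 2 for $\alpha<\log4/\log3$.

*Remark 1.* For $\alpha\ge1$ the hierarchical clusters on the line are intervals, as they are for Ward's method (Großwendt et al. 2019, Lemma 7). Indeed, if $x<y,y'<z$, convexity gives
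$$|y'-x|^\alpha+|z-y|^\alpha\le|z-x|^\alpha+|y'-y|^\alpha .$$
For clusters $P<Q<C$, averaging yields $\mathcal E(P,C)\ge\mathcal E(P,Q)+\mathcal E(Q,C)$, and hence $e(P,C)>\min\{e(P,Q),e(Q,C)\}$. After repeated points have been joined, only neighbors are merged. Therefore $d_H(1)=2$.

### 3.2 The Sphere

**Proposition 3.** *If $d\ge2$ and*
$$\lambda_0:=\frac4{\pi(d-1)}+\frac\varepsilon d<2-2^\beta,$$
*then $d_O(\alpha)\le d$.*

*Proof.* Let $\xi$ be standard normal in $\mathbb R^d$, and let $\nu$ be the uniform distribution on the sphere, so that $U=\xi/\|\xi\|\sim\nu$. For a set $S$ with $\nu(S)=t\in(0,1)$, put $f=1_S-t$, and choose $y$ with $P(\xi_1>y)=t$. Among events of probability $t$, a half-space maximizes the integral of a given linear function of $\xi$. Therefore
$$E\|\xi\|\cdot\|E f(U)U\|=\|E1_S(U)\xi\|\le(2\pi)^{-1/2}\exp(-y^2/2).$$
Comparing the normal measure of the square $[-|y|,|y|]^2$ with that of its circumscribed disc gives $(1-2t)^2\le1-\exp(-y^2)$, that is, $\exp(-y^2)\le4t(1-t)$. Also $(E\|\xi\|)^2\ge d-1$, since $\operatorname{Var}\|\xi\|\le1$. It follows that
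$$k_1[f\nu]=\kappa\|Ef(U)U\|^2\le\frac{4\,t(1-t)}{\pi(d-1)}.$$
By (4),
$$k_2[f\nu]\le\varepsilon E\big[|f(U)f(U')|(U\cdot U')^2\big]\le\varepsilon E\big[f(U)^2(U\cdot U')^2\big]=\frac{\varepsilon\,t(1-t)}d .$$
Since $k_0[f\nu]=0$, we have $k[f\nu]\le\lambda_0t(1-t)$. Rotation invariance gives $k[f\nu,\nu]=0$.

Fix $\delta>0$. Cut a hemisphere into finitely many small cells of equal measure, choose a point in each, and reflect the cells and points through the origin. Let $A$ be the resulting set of points. If the cells are small enough, replacing both arguments of $k$ by their representatives changes $k$ by at most $\delta$. Subsets of $A$ correspond to unions of cells, and $\int|f|\,d\nu=2t(1-t)$. The two bounds in Lemma 2 therefore hold with $\lambda=\lambda_0+\delta$ and $\eta=2\delta$. Since $k[A]\ge2-2^\beta$, the lemma applies when $\delta$ is small. $\square$

### 3.3 A Binary Tree

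In much lower dimension, every spherical cluster has a split that prevents optimality. We arrange the points so that the greedy algorithm is never offered such a split.

**Proposition 4.** *If $\varepsilon\le1/25$, then $d_H(\alpha)=O(\log(1/\varepsilon))$. The pair can be taken to be the last two clusters of the hierarchy, with equal sizes bounded by a polynomial in $1/\varepsilon$.*

*Proof.* Let $\eta=1/1000$, let $L$ be the least integer with $(3/4)^{L-1}<\varepsilon/10$, and put $r_j^2=(3/4)^{L-j}$. Then $r_1^2<\varepsilon/10\le r_2^2$ and $r_L=1$. For $\varepsilon\le1/25$ we have $\kappa\ge1.9$ and $2-2^\beta\ge0.68\,\varepsilon$.

*Construction.* We assign a vector $z_u$ of length $r_j$ to each node $u$ at depth $j\ge1$ of a complete binary tree of depth $L$. The two vectors at depth 1 are opposite. The children of a node $w$ at depth $j-1\ge1$ receive
$$z_w\pm\tfrac12r_jv_w ,$$
where $v_w$ is a unit vector orthogonal to $z_w$. We require $|v_w\cdot z_{w'}|\le\eta r_{j-1}$ and $|v_w\cdot v_{w'}|\le\eta$ for all other nodes $w'$ at depth $j-1$.

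Choose the $v_w$ one at a time. Each choice is subject to at most $2^L$ conditions. A uniform unit vector in $z_w^\perp$ violates any one of them with probability at most $2\exp(-(d-1)\eta^2/2)$, by the spherical cap bound (Ball 1997, Lemma 2.2). So the construction is possible for some $d=O(L)$.

Let $A$ be the set of leaf vectors, and let $|B|=2^L$. The leaves below a node $u$ form a cluster with center $z_u$, and $\overline A=0$.

*Inner products.* At depth $j\ge2$, siblings have inner product $r_j^2/2$ and squared distance $r_j^2$. For other pairs at that depth, the inner product differs from that of their parents by at most $2\eta r_j^2$. By induction it is at most $(3/8+2\eta)r_j^2<0.4\,r_j^2$, so their squared distance is at least $1.2\,r_j^2$.

If the ancestors of two leaves first differ at depth $i$, summing these errors gives $|\rho|\le r_i^2+8\eta$. For two independent uniform leaves of a cluster $P$ at depth $j$, this event has probability $2^{j-i}$. Equal leaves are accounted for by extending the sum over $i$ beyond $L$, where $r_i\ge1$. Hence
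$$E\rho^2\le E|\rho|\le8\eta+\sum_{i>j}2^{j-i}r_i^2=8\eta+2r_j^2 .$$
By (4), two clusters $P,Q$ at depth $j$ satisfy
$$0\le\mathcal E(P,Q)-\kappa\|\overline P-\overline Q\|^2=k_2[P-Q]\le k_2[P]+k_2[Q]\le\varepsilon(16\eta+4r_j^2). \tag{5}$$
If $m=|P|$, then $|B|\ge2m$, and so
$$e(P,B)\ge\tfrac23m\,(2-2^\beta+\kappa r_j^2). \tag{6}$$

*Order of the merges.* Suppose that the current clusters are $B$ and the clusters at depth $j\ge2$. The right side of (5) is at most $0.32\,r_j^2$. Thus siblings are at $e$-distance at most
$$\tfrac12m(\kappa+0.32)r_j^2<t:=0.6\,m\kappa r_j^2 .$$
All other pairs, including those that involve $B$, are at $e$-distance at least $t$. By (1), a newly merged pair of siblings is at $e$-distance at least $t$ from every other cluster. The algorithm therefore merges all siblings before it does anything else. By induction it reaches depth 1.

For the two clusters $P,Q$ at depth 1, inequalities (5) and (6) give
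$$e(P,Q)\le\tfrac12m\big(8r_1^2+\varepsilon(16\eta+4r_1^2)\big)<0.42\,m\varepsilon,\qquad e(P,B),\,e(Q,B)>0.45\,m\varepsilon .$$
So $P$ and $Q$ are merged, and the last two clusters are $A$ and $B$. $\square$

*Proof of Theorem 1.* By Theorem 2, a hierarchical pair with $\tau=0$ requires $K^d\varepsilon\ge1$. Together with Proposition 4, this gives the statement on $d_H$.

By Theorem 3, an optimal pair with $\tau=0$ requires $\theta\ge1-K'\sqrt\varepsilon$, which gives the lower bound on $d_O$. Since $2-2^\beta=\varepsilon\log2+O(\varepsilon^2)$, Proposition 3 gives $d_O(\alpha)\le4/(\pi\varepsilon\log2)+O(1)$. $\square$

## 4. Summary

As a distance between distributions, $\mathcal E^{(\alpha)}$ changes character as soon as $\alpha$ drops below 2. The ability of the clustering methods to separate equal centers appears only later. In every fixed dimension, both methods keep their centers apart for a whole interval of exponents below 2, whatever the data.

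As $\alpha$ tends to 2, the dimension needed for equal centers is of order $\log(1/(2-\alpha))$ for the hierarchical algorithm, and approximately $1.837/(2-\alpha)$ for optimal partitions. Between these two dimensions, a dendrogram can display concentric clusters although no optimal partition of any data set contains such a pair.

The upper bounds are existence results, and a given pair of populations may require a higher dimension. The constants in our hierarchical bounds are far apart. We have not determined whether $d_H(\alpha)/\log(1/(2-\alpha))$ has a limit.

## APPENDIX

**Notation.** Assume $\varepsilon\le1/25$, and put $\omega(r)=\max(r,1/r)^{1/4}$. From $|\exp(\gamma\ell)-1|\le\gamma|\ell|\exp(\gamma|\ell|)$ we obtain
$$|\exp(\gamma\ell)-1|=O(\varepsilon)\,\omega(r)\omega(s)\quad\text{whenever}\quad|\ell|\le2+2|\log r|+2|\log s|. \tag{7}$$
We also use $r\omega(r)\le1+r^{5/4}$ and $r\omega(r)^2\le1+r^{3/2}$, where the left sides are taken to be zero at $r=0$. Inside expectations, $r,s,\rho$ refer to the pair $X,X'$. Define
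$$R(C)=\Big(\frac1{|C|}\sum_{x\in C}\|\Phi(x)-\Phi(C)\|^{3/2}\Big)^{2/3}.$$

**Lemma 3.** *There is an absolute constant $c_1\ge1$ such that, for $\varepsilon\le1/25$, every cluster satisfies*
$$\|\Phi(C)-\Phi(\overline C)\|^2\le c_1\varepsilon R(C)^2 .$$

*Proof.* Let $X\sim C$. The claim is trivial if $X$ is constant. Otherwise translate and rescale so that $EX=0$ and $Er^{5/4}=1$. The left side is then
$$Ek(X,X')=E[k(X,X')-2X\cdot X'].$$
By (7), $|k_1-2x\cdot y|=O(\varepsilon)\,r\omega(r)\,s\omega(s)$. By Lemma 1, $k_0+k_2\le2\varepsilon(rs)^\beta$. The left side is therefore $O(\varepsilon)$.

Since $3\beta/2\ge5/4$, Jensen's inequality and (2) give
$$1\le\big(E\|X\|^{3\beta/2}\big)^{4/3}\le\big(E\|X-X'\|^{3\beta/2}\big)^{4/3}=\tfrac12\big(E\|\Phi(X)-\Phi(X')\|^{3/2}\big)^{4/3}\le2R(C)^2 .\qquad\square$$

The next proof combines a symmetrization in the manner of von Bahr and Esseen (1965) with a volume bound. Volume bounds were applied to complete linkage by Ackermann, Blömer, Kuntze, and Sohler (2014).

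**PROOF OF PROPOSITION 1.** Put $K_0=(210\cdot900\exp(4))^{4/3}$ and $K=25c_1K_0$. Then $c_1\varepsilon K_0^d\le K^d\varepsilon/16<1/16$. By Lemma 3, it suffices to prove that every cluster $C$ of height $h$ satisfies
$$|C|\,R(C)^2\le K_0^d\,h. \tag{8}$$
We use induction on the order of formation. A cluster of height zero consists of copies of one point and satisfies (8). Let $h>0$ and $m=|C|$.

For $0<t\le h$, the *pieces at level $t$* are the maximal clusters of the hierarchy that are contained in $C$ and have height at most $t$. They partition $C$. Summing over these pieces, define
$$M(t)=\sum_P|P|\,\|\Phi(P)-\Phi(C)\|^{3/2},\qquad N(t)=\sum_P|P|^{1/4}.$$
Then $M(h)=0$, and $M(t)=mR(C)^{3/2}$ for all sufficiently small $t$.

*Step 1: undoing merges.* In a Hilbert space,
$$\tfrac12\big(\|z+v\|^{3/2}+\|z-v\|^{3/2}\big)\le(\|z\|^2+\|v\|^2)^{3/4}\le\|z\|^{3/2}+\|v\|^{3/2}.$$
If $ED=0$, Jensen's inequality and the symmetry of $D-D'$ therefore give
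$$E\|z+D\|^{3/2}\le E\|z+D-D'\|^{3/2}\le\|z\|^{3/2}+E\|D-D'\|^{3/2}.$$

Suppose that a piece $P\cup Q$ is replaced by $P$ and $Q$, of sizes $p\ge q$. Apply the last inequality with $z=\Phi(P\cup Q)-\Phi(C)$, where $z+D$ equals $\Phi(P)-\Phi(C)$ or $\Phi(Q)-\Phi(C)$ with probabilities proportional to $p$ and $q$. It shows that $M$ increases by at most
$$\frac{2pq}{p+q}\,\|\Phi(P)-\Phi(Q)\|^{3/2}\le2q^{1/4}e(P,Q)^{3/4}.$$
At the same time, $N$ increases by $p^{1/4}+q^{1/4}-(p+q)^{1/4}\ge\frac34q^{1/4}$. Undo all merges inside $C$ with heights in $(t,2t]$. Since $\frac83\,2^{3/4}<5$, we obtain
$$M(t)\le M(2t)+5\,t^{3/4}N(t),\qquad 0<t\le h/2. \tag{9}$$

*Step 2: counting pieces.* Let $t<h$, and put $\ell_P=(t/|P|)^{1/2}$ for each piece at level $t$. These pieces are all present once the merges of height at most $t$ are complete. Their mutual $e$-distances thus exceed $t$, that is,
$$\|\Phi(P)-\Phi(Q)\|^2>\ell_P^2+\ell_Q^2 .$$
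They were formed before $C$, so (8) and Lemma 3 give $\|\Phi(P)-\Phi(\overline P)\|\le\ell_P/4$.

Fix $\Lambda\ge1$, and call $P$ *central* if $\|\Phi(P)-\Phi(C)\|\le\Lambda\ell_P$. Consider the central pieces with sizes in $(m2^{-i-1},m2^{-i}]$, where $i\ge0$. For these, $\ell\le\ell_P<\sqrt2\,\ell$ with $\ell=(2^it/m)^{1/2}$. Any two of them satisfy
$$0.9\,\ell\le\big(2^{-1/2}-\tfrac14\big)(\ell_P+\ell_Q)\le\|\Phi(\overline P)-\Phi(\overline Q)\|\le\big(\Lambda+\tfrac14\big)(\ell_P+\ell_Q)\le3.6\,\Lambda\ell .$$
By (2), the ratio of the largest to the smallest distance between their centers in $\mathbb R^d$ is at most $(4\Lambda)^{1/\beta}\le16\Lambda^2$. Comparing volumes of balls, there are at most $(32\Lambda^2+1)^d\le(6\Lambda)^{2d}$ such pieces.

Now $t^{3/4}N(t)=\sum_P|P|\ell_P^{3/2}$, and the pieces that are not central contribute at most $\Lambda^{-3/2}M(t)$ to this sum. Since $\sum_{i\ge0}2^{-i/4}<7$,
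$$t^{3/4}N(t)\le\Lambda^{-3/2}M(t)+7(6\Lambda)^{2d}\,t^{3/4}m^{1/4}. \tag{10}$$

*Step 3: summing over levels.* Take $t_j=2^{-j}h$ and $\Lambda_j=5\cdot2^{j/(4d)}$, and put $x_j=5\Lambda_j^{-3/2}=5^{-1/2}2^{-3j/(8d)}$. For $j\ge1$, inequalities (9) and (10) give
$$(1-x_j)M(t_j)\le M(t_{j-1})+35\cdot900^d\,2^{-j/4}h^{3/4}m^{1/4}.$$
Here $x_j<1/2$ and $\sum_{j\ge1}x_j\le2d$, so $\prod_{j\ge1}(1-x_j)^{-1}\le\exp(4d)$. Also $\sum_{j\ge1}2^{-j/4}<6$. Hence, for every $j$,
$$M(t_j)\le210\,(900\exp(4))^d\,h^{3/4}m^{1/4}.$$
For large $j$ the left side is $mR(C)^{3/2}$, and (8) follows. $\square$

The last proof uses random hyperplanes, as in Goemans and Williamson (1995). The factor $\pi/2$ arises as it does in Rietz's (1974) proof of Grothendieck's inequality. To control distant points, we first apply a radial compression.

**PROOF OF PROPOSITION 2.** The claims are homogeneous, so rescale to make $d\lambda=1$. Translate $A$ so that the origin minimizes the smooth coercive function $z\mapsto E(1+\|X-z\|^2)^\beta$. Call the translate $A_0$, and let $X\sim A_0$. Put
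$$Y=X(1+\|X\|^2)^{-\gamma},\qquad U=X/\|X\|,$$
with $U=0$ when $X=0$. The gradient vanishes at the minimum, so $EY=0$.

*Step 1: splits control $Y$.* For a unit vector $v$ we have $k_1(X,v)=\alpha\,v\cdot Y$ and $k_1(v,v)\le\alpha$. Let $f$ be the indicator of a subset of proportion $t$, and put $\sigma=(f-t)A_0$. By the Cauchy–Schwarz inequality for $k_1$, and by (3),
$$(\alpha\,v\cdot E[fY])^2\le\alpha\,k_1[\sigma]\le\alpha\,k[\sigma]\le\alpha\lambda\,t(1-t).$$
Therefore
$$\|E[fY]\|^2\le\frac{t(1-t)}{\alpha d}. \tag{11}$$

*Step 2: random hyperplanes.* For $T\subset A_0$, put $\Sigma_T=E[1_TYU^{\mathsf T}]$. Let $\xi$ be an independent standard normal vector, and put
$$f_\xi=1_T\,1\{\xi\cdot U>0\},\qquad V(\xi)=E_X[f_\xi Y].$$
Then $E_\xi[V(\xi)\xi^{\mathsf T}]=\Sigma_T/\sqrt{2\pi}$. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality and (11) bound the Frobenius norm:
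$$\|\Sigma_T\|_F^2\le2\pi E_\xi\|V(\xi)\|^2\le\frac{2\pi}{\alpha d}\min\Big\{\frac14,\frac{P(T)}2\Big\}.$$
Also $E[1_T\|Y\|]=\operatorname{tr}\Sigma_T\le\sqrt d\,\|\Sigma_T\|_F$. Taking $T=A_0$ gives
$$E\|Y\|\le\sqrt{\frac\pi{2\alpha}},\qquad E\big[\|Y\|\|Y'\|\rho^2\big]=\|\Sigma_{A_0}\|_F^2\le\frac\pi{2\alpha d}. \tag{12}$$

Next take $T=\{r>u\}$ with $u\ge1$. On this set $\|Y\|\ge2^{-\gamma}u^{1-\varepsilon}$, so
$$2^{-\gamma}u^{1-\varepsilon}P(T)\le\sqrt{\pi P(T)/\alpha}.$$
Thus $P(r>u)=O(u^{-2+2\varepsilon})$, and
$$Er^{3/2}=O(1). \tag{13}$$

*Step 3: the three estimates.* By (13),
$$\|EX\|=\|E(X-Y)\|\le\gamma E[r\log(1+r^2)]=O(\varepsilon).$$
Since $\varepsilon^\alpha=O(\varepsilon^2)$ and $d\lambda=1$, this proves (i).

By (7),
$$r^\beta=\|Y\|(r+1/r)^\gamma=\|Y\|\big(1+O(\varepsilon)\,\omega(r)\big). \tag{14}$$
Hence $Er^\beta\le\sqrt{\pi/4}+O(\varepsilon)$, by (12) and (13). Lemma 1 gives
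$$k_0[A_0]\le\varepsilon\log2\,\big(\pi/4+O(\varepsilon)\big)=\big(\theta+O(\varepsilon^2d)\big)\lambda,$$
which is (ii).

Finally, since $E[Y\cdot Y']=0$,
$$k_1[A_0]=\alpha E\big[(Y\cdot Y')(Z^\gamma-1)\big],\qquad Z=\frac{(1+r^2)(1+s^2)}{r^2+s^2},$$
where terms with $rs=0$ are zero. We have $1\le Z\le(r+1/r)^2$, so $Z^\gamma-1=O(\varepsilon)\,\omega(r)$ by (7). Combine this with (14) and the bound on $k_2$ in Lemma 1, and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}
k_1[A_0]+k_2[A_0]&\le O(\varepsilon)\,E\big[\|Y\|\|Y'\|\,|\rho|\,\omega(r)\omega(s)\big]\\
&\le O(\varepsilon)\,\big(E[\|Y\|\|Y'\|\rho^2]\big)^{1/2}\,E\big[\|Y\|\,\omega(r)^2\big].
\end{aligned}$$
By (12) and (13), this is $O(\varepsilon/\sqrt d)=O(\varepsilon\sqrt d)\,\lambda$, which proves (iii). $\square$
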